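# Online Simple Knapsack with Bounded Predictions: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Online Simple Knapsack problem with bounded predictions, every item size is announced in advance up to a known distortion δ. Gehnen, Lotze and Rossmanith (STACS 2024) describe the deterministic competitive ratio by a table of five rows, four of which repeat for every integer k ≥ 1.

We give a short, self-contained proof of rows 1, 2, 3 and 5, of the lower bound in row 4, and of the discontinuity of the ratio. It rests on four lemmas: one reduction, two packing strategies and one adversary.

The remaining entry, the upper bound in row 4, is false as stated. For k ≥ 2 it holds only at the left end of its range, and for k = 1 it fails at the right end, δ = 1/3. We replace it by a valid bound. We also determine the exact ratio in this row for all k ≥ 3, and for k ≤ 2 under an explicit inequality. For k = 1 this confirms the published value up to δ ≈ 0.303. We do not decide it strictly between that point and 1/3.

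**Keywords and phrases** Online problem, Simple Knapsack, Predictions, Competitive analysis

## 1 Introduction

An algorithm for the Online Simple Knapsack problem sees items one at a time and must pack or reject each of them immediately. It tries to fill a knapsack as far as possible. In competitive analysis, which goes back to Sleator and Tarjan [7], its load is compared with the best packing of the same items.

Without further information, no deterministic algorithm has a bounded ratio, as shown by Marchetti-Spaccamela and Vercellis [6]. A tiny first item may be the only item, or it may block an item that fills the whole knapsack. Ways around this obstacle include the removal of packed items [4] and approximate knowledge of the input.

This paper concerns the second option, in the model of Gehnen, Lotze and Rossmanith [3]. The algorithm knows every size up to a fixed factor, and it learns the exact size when the item arrives. Their bounds involve several alternating functions, each with its own analysis. We show that the choice of strategy is governed mainly by a single number, which can be read off the predictions.

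## 2 Problem Definitions and Notation

For a distortion 0 < δ < 1, put

$$r=\frac{1+\delta}{1-\delta}>1,\qquad \mu=\frac r{r+1}\in(\tfrac12,1).$$

▶ **Definition 1** ([3]). *An algorithm is given δ and a finite sequence of predictions $p_i\le1$. Items of sizes $x_i\in[p_i,\min\{rp_i,1\}]$ then arrive in order. Each is irrevocably packed or rejected, and the packed total, called the* load*, may not exceed 1. The algorithm is* c-competitive *if the optimal offline load OPT is always at most c times its final load. We write ρ for the infimum of such c over deterministic algorithms.*

For an integer k ≥ 1, define positive numbers α, β, γ, σ by

$$\alpha^2=(k+2)r,\qquad \beta(\beta-\mu)=r(k+2\mu),\qquad \gamma^2=r(\gamma+1),\qquad \sigma^2=(k+1)\sigma+r.$$

Solving these equations gives the four radical expressions in [3, Table 1]. Two of the breakpoints of that table are

$$u_k=\frac{(k+1)^2}{k+2}=k+\frac1{k+2},\qquad v_k=\frac{k+\sqrt{k^2+4k}}2.$$

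The function r − μ = rμ increases with r and equals k at $v_k$. Hence

$$\frac kr\le\mu\le r-k\quad\text{and}\quad k+2\mu\le\beta\le r+\mu\qquad\text{for } r\ge v_k. \tag{1}$$

For the second chain, compare the values of x(x − μ) at its three terms. All four inequalities are equalities at $v_k$ and strict beyond it. The same comparison gives r + μ < β for $r<v_k$.

The third breakpoint $t_k$ is the value of r at which α = r + μ. The function $(r+\mu)^2/r=r+3\mu-\mu^2$ is increasing. It is below k + 2 at $u_k$, where r + μ < k + 1 = α. It is above k + 2 at $v_k$, where r = k + μ and μ > 0.6. Thus $u_k<t_k<v_k<k+1$, and α ≥ r + μ exactly when $r\le t_k$.

## 3 Related Work and Our Contributions

The closest work is [3], whose main result is reproduced in Table 1. Balabán, Gehnen, Lotze, Seesemann and Stocker [1] study the related model with additive errors. Predictions and semi-online problems are treated more broadly in the dissertations of Lotze [5] and Gehnen [2]. We know of no simpler proof of the table than that in [3], and of no earlier correction.

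**Table 1** The bounds of [3] in terms of r. Row 1 is the range δ ≤ 1/7.

| Row | Range | Stated in [3] | Proved here |
|---|---|---|---|
| 1 | $1<r\le 4/3$ | ρ = 2 | ρ = 2 |
| 2 | $u_k<r\le t_k$ | ρ = α | ρ = α |
| 3 | $t_k\le r<v_k$ | α ≤ ρ ≤ β | α ≤ ρ ≤ r + μ < β |
| 4 | $v_k\le r\le k+1$ | ρ = β | max{β, r + k/r} ≤ ρ ≤ r + μ |
| 5 | $k+1<r<u_{k+1}$ | σ ≤ ρ ≤ γ | σ ≤ ρ ≤ γ |

The point $t_k$ corresponds to $\delta_k$ in [3], the real root of $(1+\delta)(3-\delta)^2=4(k+2)(1-\delta)$; the first summand of its closed form must be read with a minus sign. The right end of row 5 is taken with index k + 1, as the text of [3] describes.

The last column follows from Section 2 and parts (a)–(d) of our main theorem.

▶ **Theorem 2.** *Let k ≥ 1 be an integer.*

- **(a)** *If r ≤ 4/3, then ρ = 2.*
- **(b)** *If $u_k<r\le k+1$, then α ≤ ρ ≤ max{α, r + μ}.*
- **(c)** *If $v_k\le r\le k+1$, then ρ ≥ c, where c = max{β, r + k/r}.*
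- **(d)** *If r ≥ 4/3, then ρ ≤ γ. If k + 1 < r < k + 2, then ρ ≥ σ.*
- **(e)** *Equality holds in (c) if k ≥ 3 or if*

$$(k+2-r)\left(\frac cr-\frac1c\right)\ge1. \tag{$*$}$$

**Discontinuity.** At r = k + 1, part (b) gives ρ ≤ r + μ. As r decreases to k + 1, the lower bound σ tends to γ. Since γ = r + γ/(γ + 1) > r + μ, the ratio jumps at every δ = k/(k + 2).

**The correction.** At $r=v_k$, parts (b) and (c) confirm ρ = β. Now let $v_k<r\le k+1$, so that rμ > k. For x = r + k/r, expanding and using rμ = r − μ gives

$$x(x-\mu)-\beta(\beta-\mu)=(r\mu-k)\left(r-2-\frac k{r^2}\right).$$

For k ≥ 2 the right side is positive, because r > 5/2 and k < r. Then ρ > β by (c), contrary to [3, Theorem 11]. For example, at δ = 1/2 we have ρ ≥ 11/3, whereas β < 3.64.

For k = 1 the right side is negative, so (e) proves the published value β whenever (∗) holds. Numerically, this is the part of the row up to δ ≈ 0.303. Some restriction is necessary, since Theorem 12 shows ρ > β at δ = 1/3.

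**What is borrowed and what is simpler.** Several ideas come from [3]: removing instances that the predictions already solve, classifying items by prediction, testing the first substantial item against a threshold, and keeping the last one as a fallback. Theorem 9 is their construction, and Lemma 10 is a common generalization of their other three adversaries.

The simplification comes from classifying items by their largest possible size. This forces a fixed order on every hard instance and isolates the single parameter a defined below. One reduction then replaces the seven structural lemmas of [3]. No strategy searches over subsets, and all inequalities are checked by hand. We use no result of [3].

Section 4 contains the reduction. Sections 5 and 6 prove the upper and lower bounds of Theorem 2, and Section 7 lists what remains open.

## 4 Structural Observations

In this section and the next, fix a target ratio c with

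$$c\ge2,\qquad d:=c-r\in[\tfrac12,1]. \tag{2}$$

We rescale so that **the knapsack has capacity c**. A strategy *wins* when its load reaches 1. It has then achieved ratio c, and it stops packing. Items that a strategy does not mention are rejected.

An item with prediction p is *small* if rp ≤ d, *large* if rp > c − 1, and *medium* otherwise. Note that d ≤ 1 ≤ c − 1. Two facts are immediate.

- **(F1)** As long as a strategy has not won, every item that is not large fits.
- **(F2)** A large item and any other non-small item have total size more than (c − 1 + d)/r ≥ 1.

Let τ be the total prediction of the small items.

▶ **Lemma 3.** *There is a c-competitive strategy unless the predictions satisfy both of the following conditions.*

- **(i)** *Every non-small item has prediction less than 1 − τ.*
- **(ii)** *There are at least two non-small items, the last of them is large, and no medium item follows a large one.*

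**Proof.** If no item is large, greedy packing wins or takes everything, by (F1). So assume that some item is large, and let b be the largest prediction.

If b ≥ 1, that item wins alone. If b < 1 ≤ b + τ, select that item and add small items to the selection until the total prediction reaches 1. This total is less than 1 + d/r = c/r, so the selection fits and wins. We may therefore assume (i).

If only one item is non-small, all items together have size less than r, so they fit. If a medium item follows a large one, these two win by (F1) and (F2). ◀

From now on assume (i) and (ii), and number only the non-small items, as 1, …, n. By (i), any one of them together with all small items has size less than r.

Call item 1 and the medium items *front items*, and the other non-small items *back items*. The back items are large, follow all front items, and include item n. Let ℓ be a back item of least prediction, let λ be that prediction, and put

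$$a=c-r\lambda.$$

This is the space left after reserving room for ℓ. Since λ < 1 and ℓ is large, d < a < 1. By (F2), we obtain a third fact.

- **(F3)** If the load is at most a just after a front item is packed, then packing ℓ wins.

## 5 Upper Bounds

When a is big, it suffices to commit early.

▶ **Lemma 4.** *There is a c-competitive strategy if a ≥ r/c. If there are several front items, a ≥ μ suffices.*

**Proof.** If $x_1\le a$, items 1 and ℓ win by (F3). So let $x_1>a$.

Suppose that there are several front items, so that item 2 is medium. As r/c ≥ μ, either hypothesis gives a ≥ μ. If $rp_2\le a$, items 2 and ℓ win by (F3). Otherwise $x_1+p_2>a+a/r\ge1$, and items 1 and 2 win by (F1).

If item 1 is the only front item, pack it together with the first back item that fits. Suppose this does not win. Then $x_1<1$, and by (F2) no back item fits with item 1. So every back item exceeds c − 1 ≥ c/2, and no two non-small items fit together. Hence OPT < r ≤ ca < $cx_1$. ◀

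This already gives the upper bounds in rows 1 and 5.

▶ **Theorem 5.** *We have ρ ≤ 2 for r ≤ 4/3, and ρ ≤ γ for r ≥ 4/3.*

**Proof.** In the first case take c = 2, so that d = 2 − r ≥ r/2. In the second take c = γ ≥ 2, so that d = r/γ = γ/(γ + 1). In both cases (2) holds and a > d ≥ r/c. Apply Lemma 4. ◀

When a is small, every back item is valuable, so we can afford to wait for the last one.

**Algorithm 1** *Waiting.* Pack small items as they arrive. When a non-small item i arrives, let s be the current load, and let q be the total prediction of the small and medium items still to come.

1. If $s+x_i+q\ge1$, pack i and those items. END
2. If i is a front item and $s+x_i\le a$, pack i and ℓ. END
3. Otherwise, pack i if i = n and reject it if i < n.

▶ **Lemma 6.** *Let r ≤ k + 1, c ≥ α and a < r/c. Then cλ > k + 1. Moreover, there is a c-competitive strategy if k + f + e ≤ cλ, where*

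$$f=\begin{cases}1&\text{if there is one front item,}\\ a+r(1-a)&\text{otherwise,}\end{cases}\qquad e=\begin{cases}0&\text{if }(k+2-r)\lambda\ge1,\\ r(1-\lambda)&\text{otherwise.}\end{cases}$$

**Proof.** The assumption a < r/c says that

$$\lambda>\frac cr-\frac1c, \tag{3}$$

so cλ > c²/r − 1 ≥ k + 1. Also a < r/c ≤ c/(k + 2) and (k + 1)λ ≥ rλ = c − a, which together give (k + 2)λ > c.

If e > 0, reject all small items and regard them as deleted, so that τ = 0. By (i), this lowers OPT by at most e. In either case, run Algorithm 1. It suffices to show that it either wins or gains at least λ on an instance whose optimum is at most k + f.

By (i), item i always fits on top of the small items. So rule 1 wins by (F1), and rule 2 wins by (F3). Suppose that the algorithm does not win. Then neither rule ever applies, and it gains at least $x_n\ge\lambda$.

Rule 1 fails at ℓ, so s < 1 − λ at every front item. This implies s ≤ (k + 1 − r)λ if e = 0. The same bound holds if e > 0, since then s = 0. As rule 2 fails, every front item exceeds

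$$a-(k+1-r)\lambda=c-(k+1)\lambda.$$

So does every back item, because (k + 2)λ > c. Hence *no further non-small item fits together with k + 1 back items.*

Now consider any set of items that fits. Since rule 1 fails and s + q ≥ τ, every non-small item has size less than 1 − τ. If the set has at most k + 1 non-small items, its size is therefore at most

$$(k+1)(1-\tau)+r\tau\le k+1\le k+f.$$

Otherwise the set has at most k back items, and so it has several front items. Take s and q at item 1 and put $g=s+x_1$. Then g > a and q < 1 − g. All small and front items together have size at most

$$g+rq\le g+r(1-g)\le a+r(1-a)=f.$$

The back items in the set add at most k. ◀

The remaining upper bounds only require checking the inequality in Lemma 6.

▶ **Theorem 7.** *If $u_k<r\le k+1$, then ρ ≤ max{α, r + μ}.*

**Proof.** Let c be this maximum. Since 2 ≤ k + 1 < α < r + 1, condition (2) holds, and a > d ≥ μ. By Lemma 4 we may assume that there is one front item and that a < r/c. Thus f = 1, and Lemma 6 settles the case e = 0.

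Let e > 0 and put z = 1 − λ. From (3) and c ≥ r + μ we get

$$z<\frac1{r(r+1)(r+2)}<\frac\mu{2r+3}.$$

The second inequality is equivalent to (r + 1)(r² + r − 3) > 0, which holds as r > 4/3. The condition e > 0 reads k + 1 < rλ + (k + 2)z. Using e = rz and k < r, we conclude that

$$k+1+e<r\lambda+(2r+2)z<r\lambda+\mu-z\le(r+\mu)\lambda\le c\lambda.\qquad ◀$$

▶ **Theorem 8.** *Let $v_k\le r\le k+1$ and c = max{β, r + k/r}. If k ≥ 3 or (∗) holds, then ρ ≤ c.*

**Proof.** By (1), β > 2 and 1/2 ≤ k/r ≤ d ≤ μ, so (2) holds. Also c ≥ α, since β² ≥ 2μ + r(k + 2μ) = (k + 2)r. By Lemma 4 we may assume a < r/c. Consider the affine function

$$h(x)=\frac{c(c-x)}r-k-x-r(1-x).$$

It satisfies h(a) ≤ cλ − k − f and h(d) = rd − k ≥ 0. Moreover, h(μ) ≥ 0 because c ≥ β.

If k ≥ 3, then r > 7/2, so the slope r − 1 − c/r of h exceeds 1. Hence h(a) ≥ a − d = r(1 − λ) ≥ e, and Lemma 6 applies.

If (∗) holds, then e = 0 by (3), and Lemma 6 settles the case of one front item. With several front items, Lemma 4 lets us assume d < a < μ. Then h(a) ≥ 0, and Lemma 6 applies again. ◀

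## 6 Lower Bounds

We continue to scale the capacity as convenient. The first argument is that of [3, Theorem 13].

▶ **Theorem 9.** *For every r > 1, we have ρ ≥ 2.*

**Proof.** Use capacity 2 and three predictions 1 − ε, for a sufficiently small ε > 0. Reveal size 1 + ε first. If it is packed, continue with 1, 1. Otherwise continue with 1 − ε, 1 + 2ε. In both cases OPT = 2 and the load is at most 1 + 2ε. ◀

One adversary gives all the other lower bounds of Theorem 2.

▶ **Lemma 10.** *Let c ≥ 2, c > r and a ≤ r/c, and suppose that V := c(c − a)/r < c. Form a list consisting of a, then optionally a number y with a ≤ y ≤ min{1, r(1 − a)}, and then one or more ones. If some of its entries have a sum W with V ≤ W ≤ c, then ρ ≥ c.*

**Proof.** The hypotheses give 0 < a < 1. Use capacity c, and append to the list a number w with (c − a)/r < w < 1. Announce the list as the predictions, except that y is announced as y/r. Reveal the listed sizes until the algorithm packs an item.

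If it packs nothing before the last item, the ratio is at least W/w. Otherwise, if the optional item is still to come, reveal it with size y/r. Whatever the algorithm does with it, the load g now lies in [a, 1]. All remaining predictions are 1 or w, and at least one item remains.

**Case 1: g ≤ r/c.** Reveal all remaining items at their maximum size. None fits, since rw > c − a. As g < 1, the items predicted as 1 are among them. Hence OPT ≥ r ≥ cg.

**Case 2: g > r/c.** Reveal all remaining items with size c − a, which is allowed because 1 ≤ c − a < rw. None fits, since g > a. Any one of them fills the knapsack together with the first item, so OPT = c ≥ cg.

Thus ρ ≥ min{c, W/w}. Let w decrease to (c − a)/r = V/c. ◀

▶ **Theorem 11.** *The lower bounds in Theorem 2 (b), (c) and (d) hold.*

**Proof.** Apply Lemma 10 with the following parameters, where ε > 0 is sufficiently small.

| Range | c | a | y | Ones | W | V |
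|---|---|---|---|---|---|---|
| $u_k<r\le k+1$ | α | r/c | none | k + 1 | k + 1 | k + 1 |
| $v_k<r\le k+1$ | β | μ | μ | k | k + 2μ | k + 2μ |
| $v_k\le r\le k+1$ | r + k/r − 2ε | k/r − ε | r − k − ε | k | c | c(r − ε)/r |
| $k+1<r<k+2$ | σ | r/c | none | k + 1 | c | c(k + 1)/r |

In the first line W is the sum of the ones. In the others it is the sum of the whole list. The remaining hypotheses hold for the following reasons.

- In the first line, $r>u_k$ gives c > k + 1 ≥ max{2, r}.
- In the second, (1) gives k + 1 < k + 2μ < c < r + 1, so a ≤ r/c. Also r(1 − μ) = μ.
- In the third, max{2, r} < c < r + 1. By (1), a ≤ y and a ≤ μ ≤ r/c. Also y < r − k ≤ min{1, r(1 − a)}.
- In the fourth, r(r − k − 1) < r = c(c − k − 1), so c > r > 2.

Finally, let ε tend to 0 in the third line. This also gives ρ ≥ β at $r=v_k$, where β = r + k/r by (1). ◀

Theorem 2 is now proved. It remains to show that row 4 of [3] also fails for k = 1. Here a single small item makes the difference.

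▶ **Theorem 12.** *For δ = 1/3 and k = 1, we have $\rho\ge2.52>\beta=(1+\sqrt{43})/3$.*

**Proof.** Here r = 2. Use capacity 189 and predictions (2, 48, 25, 70, 70), and reveal size 2 first. If it is rejected, continue with 50, 50, 75, 70. If it is packed, continue with 48, 48, 70, 70. Follow the chosen continuation until the algorithm packs one of its items.

If this does not happen before the last item, the ratio is at least (2 + 50 + 50 + 75)/70 or (48 + 70 + 70)/72, respectively. Both exceed 2.52.

Otherwise, reveal the item predicted as 25 with size 25 if it is still to come. After the algorithm's decision, the load is 50, 72 or 75. If it is 50, reveal the remaining items with size 140. None fits, and the ratio is at least 2.8. If it is 72 or 75, reveal them with size 139. Again none fits, while OPT = 189 by 50 + 139 or 2 + 48 + 139. The ratio is then at least 189/75 = 2.52. ◀

## 7 Open Problems

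In row 4, the exact ratio remains open where k ≤ 2 and (∗) fails. Numerically, these are the ranges from δ ≈ 0.303 to 1/3 and from δ ≈ 0.494 to 1/2. In the first of them, we have not determined where ρ first exceeds β. Theorem 12 suggests that the answer depends on the decisions made about small items.

Gaps also remain in rows 3 and 5, although the gap in row 3 is narrower than in [3]. Finally, we do not know whether the points δ = k/(k + 2) are the only discontinuities of ρ in 0 < δ < 1.
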